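# Sharp Query and Shortfall Rates for Boxed Myopic AI with Computable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Boxed Myopic Artificial Intelligence (BoMAI) plans with its most probable world-model and leaves exploration to a mentor. It is known to query the mentor less and less, and to match the mentor in the limit. We determine how fast, for every finite-entropy prior whose support is the computable world-models and mentor policies.

In every computable world, however simple, BoMAI almost surely makes $\sqrt{n/\ln n}$ queries in $n$ episodes, up to a factor $\ln\ln n$ and outside a set of $n$ of logarithmic density zero. Its cumulative shortfall against the mentor is almost surely at most $o(n^{3/4})$. For each such prior, there is a computable world in which, with high probability, it falls $n^{3/4-o(1)}$ behind a mentor who flips a coin.

No exploration schedule improves both exponents. Suppose an agent, when not querying, acts optimally for a model of non-vanishing posterior weight, and makes $O(n^a)$ queries, where $0<a<1$. Then in some computable world it falls behind by $\Omega(n^{1-a/2}/\ln n)$ with high probability. The agent may be randomized, optimistic, or incomputable, and the exponent is attained for every $a$.

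## 1 Introduction

An agent that tests every hypothesis will eventually test a dangerous one. Cohen, Vellambi, and Hutter (2020) designed BoMAI with two restraints. When it acts, it follows only its most probable world-model, which lets the designer use the prior to screen out dangerous models. When it needs information, it hands an episode to a human mentor, with probability proportional to what it expects to learn.

They prove that these exploration probabilities are square-summable, and that BoMAI is asymptotically at least as good as the mentor. Neither that paper nor the corresponding analysis in its journal version (2021) gives a lower bound on the mentor's workload or a rate for catching up. We give both, and then show what any other schedule could achieve.

Write $Q_n$ for the number of queries in $n$ episodes and $R_n$ for the cumulative shortfall in expected reward. For computable model classes and any full-support, finite-entropy prior, our results are as follows.

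1. **Queries.** BoMAI has $Q_n=n^{1/2-o(1)}$ almost surely in *every* world. A computable sequence bounds its exploration probability from below, up to a constant, exactly when that sequence is square-summable.
2. **Shortfall.** BoMAI's positive shortfalls have summable fourth powers. Conversely, every small positive computable sequence with summable fourth powers is its shortfall in some world, with high probability and up to a square-summable error.
3. **Trade-off.** Call an agent *credible* if the model it plans with keeps a posterior weight bounded away from zero. For credible agents with query exponent $a\in(0,1)$, the best worst-case shortfall exponent is $1-a/2$.

The third result measures the cost of the first restraint. If the required posterior weight may tend to zero, however slowly, a standard optimistic agent has shortfall nearly $\sqrt n$ with no mentor at all.

The lower bounds on shortfall face an obstacle. A computable world must anticipate an agent whose prior and choice of model may be incomputable or random. The intuition for why this is possible is as follows:

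- With high probability, a credible agent only ever plans with models from some finite set.
- A world can compute what those models predict, without knowing which one the agent will pick.
- If one action is slightly better than the other, the world can name an action that would expose an error in one of those models, were the agent to choose it.
- A model can survive only a square-summable amount of exposed error, so the agent rarely chooses that action.
- The world can make that action the better one and go unnoticed.

We take the bound on total information gain from Orseau, Lattimore, and Hutter (2013), as BoMAI's authors do. Square-summable perturbations that cannot be detected go back to Kakutani (1948), and square-summable error for maximum a posteriori prediction to Poland and Hutter (2005). The form $n/\sqrt{Q}$ of our trade-off is familiar from minimax label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005). In that setting unqueried rounds give no feedback, whereas our agent sees every reward.

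Among negative results, Lattimore and Hutter (2011) diagonalize against computable deterministic agents, Orseau (2010) shows that greedy universal agents can stop exploring, and Leike and Hutter (2015) construct priors under which AIXI behaves badly. Kandemir and Çelikok (2026) show that certain information-driven agents can have linear regret in Markov decision processes. For later mentor-guided agents, Cohen, Catt, and Hutter (2021) and Cohen, Hutter, and Nanda (2022) prove convergence and upper bounds on querying. We know of no earlier matching lower bounds for BoMAI.

We define the agents in §2, state the exploration results and the upper bounds in §3, prove the shortfall lower bound in §4, and discuss its scope in §5. Appendix A collects notation, and Appendix B proves the results of §3.

## 2 Boxed Myopic Agents

### Preliminary Notation

Episodes $i=0,1,\dots$ have $m$ timesteps each. The sets of actions $\mathcal A$, observations $\mathcal O$, and rewards $\mathcal R\subset[0,1]$ are finite. We assume $\{0,1\}\subseteq\mathcal A$ and $\{0,1\}\subseteq\mathcal R$.

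A world-model $\nu$ gives a distribution over the next observation and reward, and a policy $\pi$ gives one over the next action. Both may depend on the whole history. Either is *computable* if a program approximates its probabilities to any requested precision.

Given the history $h_{<i}$ before episode $i$, let $\mathrm P^\pi_\nu$ be the law of that episode and $V^\pi_\nu$ its expected total reward. We suppress the argument $h_{<i}$. Logarithms are natural, and $x^+=\max\{x,0\}$.

### Bayesian Beliefs

**Assumption 1 (Prior Support).** The countable classes $\mathcal M$ of world-models and $\mathcal P$ of policies carry strictly positive priors $w$ of finite entropy. The true world $\mu$ is in $\mathcal M$, and the mentor's policy $\pi^h$ is in $\mathcal P$.

**Assumption 2 (Computable Mentors).** $\mathcal P$ is the class of computable policies.

**Assumption 3 (Computable Worlds).** $\mathcal M$ is the class of computable world-models.

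Assumption 1 is in force throughout. The other two describe the example classes that Cohen, Vellambi, and Hutter give for their intelligence results, and we say when we use them.

An *instance* is a pair $(\mu,\pi^h)\in\mathcal M\times\mathcal P$. The posterior before episode $i$ is the product $w_i(\nu)w_i(\pi)$. Its first factor is updated on all observations and rewards, and its second on the mentor's actions.

### Exploitation and Exploration

Before episode $i$, an *agent* chooses:

- a planning model $\hat\nu_i\in\mathcal M$;
- a deterministic policy $\pi^*_i$ maximizing $V^\pi_{\hat\nu_i}$;
- an exploration probability $p_i$.

These may be any measurable functions of the past and of a private random seed. Then $e_i\sim\mathrm{Bernoulli}(p_i)$ is drawn. The mentor plays the episode if $e_i=1$, and otherwise $\pi^*_i$ does.

The expected information gains from the two kinds of episode are the mutual informations

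$$
\mathrm{IG}_i=\sum_{\nu,\pi}w_i(\nu)w_i(\pi)\,\mathrm{KL}\Big(\mathrm P^\pi_\nu\,\Big\|\sum_{\nu',\pi'}w_i(\nu')w_i(\pi')\mathrm P^{\pi'}_{\nu'}\Big),
$$

$$
\mathrm{IG}^*_i=\sum_{\nu}w_i(\nu)\,\mathrm{KL}\Big(\mathrm P^{\pi_i^*}_\nu\,\Big\|\sum_{\nu'}w_i(\nu')\mathrm P^{\pi_i^*}_{\nu'}\Big).
$$

**BoMAI** is the agent with $\hat\nu_i\in\arg\max_\nu w_i(\nu)$ and $p_i=\min\{1,\eta\,\mathrm{IG}_i\}$, for a constant $\eta>0$. Ties may be broken in any way.

**Definition 1 (Credible).** An agent is credible if $\inf_i w_i(\hat\nu_i)>0$ almost surely in every instance.

The posterior on the truth stays bounded away from zero (Lemma 1), so BoMAI is credible. So is any agent that chooses among the models having at least a fixed fraction of the largest posterior weight. It may sample one of them or take the most optimistic.

We study the number of queries, the shortfall, and the cumulative shortfall:

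$$
Q_n=\sum_{i<n}e_i,\qquad D_i=(1-p_i)\big(V^{\pi^h}_\mu-V^{\pi^*_i}_\mu\big),\qquad R_n=\sum_{i<n}D_i .
$$

Thus $D_i$ is the mentor's value minus the agent's. BoMAI's Limited Exploration Theorem says that $\mathbb E\sum_i p_i^2<\infty$. Its Human-Level Intelligence Theorem says that $\limsup_i D_i\le0$ almost surely.

### Standard Tools

The Hellinger distance $H(P,Q)=\big(\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2\big)^{1/2}$ is a metric that does not increase under marginalization. It satisfies $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$ and $\sum_x\sqrt{P(x)Q(x)}=1-H^2/2$. In particular,

$$
|V^\pi_\nu-V^\pi_{\nu'}|\le m\,H(\mathrm P^\pi_\nu,\mathrm P^\pi_{\nu'}).\tag{1}
$$

The divergence between Bernoulli distributions obeys

$$
\mathrm{kl}(x\|y)\le\frac{(x-y)^2}{y(1-y)}.\tag{2}
$$

We also use three classical results.

- *Pinsker's inequality:* $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- *Ville's inequality:* a nonnegative supermartingale started at $x$ ever reaches $y$ with probability at most $x/y$.
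- *Conditional Borel–Cantelli* (Freedman 1973): for adapted $X_i\in[0,1]$, almost surely $\sum_i X_i$ and $\sum_i\mathbb E[X_i\mid\text{past}]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to 1.

## 3 Exploration and Intelligence Results

Our first result is a converse to the Limited Exploration Theorem that holds in every instance.

**Theorem 1 (Exact Exploration).** *Under Assumption 2, in every instance, BoMAI almost surely has the following property. For every computable sequence $c_i\in[0,1]$, these are equivalent:*

1. $\sum_i c_i^2<\infty$;
2. $\sum_i e_ic_i<\infty$;
3. *there is a $C>0$, which may depend on the run and the sequence, with $p_i\ge Cc_i$ for all $i$.*

*Proof idea.* The class $\mathcal P$ contains a twin of the mentor that differs from it by about $c_i$ in squared Hellinger distance during episode $i$. If (2) holds, the queries never rule the twin out. It then keeps the expected information gain above a multiple of $c_i$, which is (3). The other implications follow from $\sum_i p_i^2<\infty$.

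If a query in episode $i$ costs $c_i$, then condition (2) says that the mentor's total bill is finite. The theorem shows that this depends on neither the world, the mentor, the prior, nor $\eta$.

Say that a statement holds for *log-almost all* $n$ if its set of exceptions $X$ satisfies $\sum_{n\in X,\,n\le N}1/n=o(\ln N)$.

**Corollary 2 (Query Count).** *Under Assumption 2, in every instance, BoMAI almost surely satisfies*

$$
\frac{1}{\ln\ln n}\sqrt{\frac{n}{\ln n}}\;\le\;Q_n\;\le\;\sqrt{\frac{n}{\ln n}},
$$

*on the left for all large $n$ and on the right for log-almost all $n$. Moreover $Q_n=o(\sqrt n)$, but for every computable positive sequence $f(n)\to0$,*

$$
\limsup_{n}\frac{Q_n}{f(n)\sqrt n}=\infty\qquad\text{and}\qquad\limsup_i\frac{p_i}{f(i)}=\infty .
$$

This applies even if the mentor always takes the same action and the reward never changes. The first limit superior shows that an exceptional set of $n$ is unavoidable.

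The second qualifies a remark of Cohen, Vellambi, and Hutter (2020), who describe their theorem as essentially giving $p_i=o(1/\sqrt i)$ almost surely. Read literally, that event has probability zero. No computable vanishing sequence bounds $p_i$ from above.

Next we give a rate for Human-Level Intelligence, for a family of schedules in which BoMAI's is the case $a=1/2$.

**Theorem 3 (Limited Shortfall).** *Let $a\in(0,1)$, and let a credible agent use $p_i=\min\{1,(\eta\,\mathrm{IG}_i)^{(1-a)/a}\}$. In every instance, almost surely,*

$$
\sum_i p_i^{1/(1-a)}<\infty\qquad\text{and}\qquad\sum_i (D_i^+)^{2/a}<\infty .
$$

*Consequently $Q_n=o(n^a)$ and $R_n^+=o(n^{1-a/2})$.*

*Proof idea.* The agent can only fall short if its planning model misjudges the mentor's policy or the agent's own. These errors are $O(\sqrt{\mathrm{IG}_i})$ and $O(\sqrt{\mathrm{IG}^*_i})$, and the total information gained is finite.

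## 4 Shortfall Lower Bound

### The Base World

Fix a computable sequence $d_i\in(0,1/8]$, and let $g_i=2d_i$. Say that action $0$ has *type* 0 and every other action has type 1.

In the *base world* $\mu_0$, the observation is constant, and every reward is 0 except the first of each episode. That reward is Bernoulli, with mean $1/2$ after an action of type 0 and mean $1/2-g_i$ after an action of type 1.

The *coin-flipping mentor* $\pi^c$ opens each episode with action 0 or 1, with equal probability, and then plays 0.

### Prescribing the Shortfall

**Theorem 4 (Prescribed Shortfall).** *Make Assumptions 2 and 3. Suppose a credible agent satisfies $\sum_i p_id_i^2<\infty$ almost surely in the instance $(\mu_0,\pi^c)$. Then for every $\delta\in(0,1)$ there is a computable world $\mu$ such that, in the instance $(\mu,\pi^c)$, with probability at least $1-\delta$,*

$$
\sum_i (D_i-d_i)^2<\infty .
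$$

*On this event, $R_n=\sum_{i<n}d_i+O(\sqrt n)$.*

*Proof.* Let $\mathbb P_0$ be the law of the run in the instance $(\mu_0,\pi^c)$. Let $\mathcal F_i$ be generated by the seed, $h_{<i}$, and $e_{<i}$. Let $L_i(\nu)$ be the likelihood ratio of $\nu$ to $\mu_0$ on the observations and rewards in $h_{<i}$, given the actions. Under $\mathbb P_0$, this is a nonnegative supermartingale started at 1.

**Step 1: finitely many models matter.** By credibility, there is an $\alpha>0$ with

$$\mathbb P_0\big[\forall i:\ w_i(\hat\nu_i)\ge\alpha\big]\ge1-\delta/4.$$

Choose a rational $\kappa$ with $0<2\kappa\le\alpha w(\mu_0)$. Since $w_i(\nu)\le w(\nu)L_i(\nu)/w(\mu_0)$, on this event we have $w(\hat\nu_i)L_i(\hat\nu_i)\ge2\kappa$ for all $i$.

Choose a finite $F\subset\mathcal M$ with $w(\mathcal M\setminus F)\le\kappa\delta/2$. By Ville's inequality,

$$
\mathbb P_0\Big[\exists i:\sum_{\nu\notin F}w(\nu)L_i(\nu)\ge2\kappa\Big]\le\frac{w(\mathcal M\setminus F)}{2\kappa}\le\frac\delta4.\tag{3}
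$$

Hence the event

$$G=\{\forall i:\ \hat\nu_i\in F\text{ and }L_i(\hat\nu_i)\ge2\kappa\}$$

has $\mathbb P_0[G]\ge1-\delta/2$.

**Step 2: a computable forecast of the agent.** Let $v_i(\nu)$ be the maximum of $V^\pi_\nu$ over the finitely many deterministic plans for episode $i$ that open with action 0. It is decidable whether a history is possible under $\mu_0$. On such histories, $L_i(\nu)$ and $v_i(\nu)$ are computable to any precision for each $\nu\in F$.

By comparing rational approximations with a threshold, we can therefore fix two tests that always halt.

- The first calls $\nu\in F$ *active* whenever $L_i(\nu)\ge2\kappa$, and never when $L_i(\nu)\le\kappa$.
- The second calls an active $\nu$ *low* whenever $v_i(\nu)\le\frac12-\frac23g_i$, and never when $v_i(\nu)\ge\frac12-\frac13g_i$.

Set $\rho_i=1$ if some active model is low, and $\rho_i=0$ otherwise. On histories that are impossible under $\mu_0$, set $\rho_i=1$. Then $\rho_i$ is a computable function of $h_{<i}$. Its program uses $F$, $\kappa$, and $g$, but neither the prior nor the agent's rule.

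**Step 3: the forecast is rarely wrong.** Let $b_i$ be the type of the first action of $\pi^*_i$. We claim that on $G$, whenever $b_i\ne\rho_i$, some active $\nu$ satisfies

$$
\big|V^{\pi^*_i}_\nu-V^{\pi^*_i}_{\mu_0}\big|\ge g_i/3.\tag{4}
$$

If $b_i=0$ and $\rho_i=1$, take a low model $\nu$. Then

$$V^{\pi^*_i}_\nu\le v_i(\nu)<\tfrac12-\tfrac13g_i=V^{\pi^*_i}_{\mu_0}-\tfrac13g_i.$$

If $b_i=1$ and $\rho_i=0$, take $\nu=\hat\nu_i$, which is active on $G$. Then

$$
V^{\pi^*_i}_{\hat\nu_i}\overset{(a)}{\ge}v_i(\hat\nu_i)\overset{(b)}{>}\tfrac12-\tfrac23g_i\overset{(c)}{=}V^{\pi^*_i}_{\mu_0}+\tfrac13g_i,
$$

where (a) is the optimality of $\pi^*_i$, (b) holds because no active model is low, and (c) uses $b_i=1$. This proves (4).

Write $H_i(\nu)=H(\mathrm P^{\pi^*_i}_\nu,\mathrm P^{\pi^*_i}_{\mu_0})$. An episode played by $\pi^*_i$ multiplies $\sqrt{L_i(\nu)}$ by a factor with mean $1-H_i(\nu)^2/2$. One played by the mentor multiplies it by a factor with mean at most 1. So

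$$
\mathbb E_0\big[\sqrt{L_{i+1}(\nu)}\,\big|\,\mathcal F_i\big]\le\sqrt{L_i(\nu)}\,\Big(1-\tfrac12(1-p_i)H_i(\nu)^2\Big).
$$

Telescoping and summing over $F$ gives

$$
\mathbb E_0\sum_{\nu\in F}\sum_i(1-p_i)\sqrt{L_i(\nu)}\,H_i(\nu)^2\le2|F|.\tag{5}
$$

By (1), an active model satisfying (4) has $\sqrt{L_i(\nu)}\,H_i(\nu)^2\ge\sqrt\kappa\,g_i^2/(9m^2)$. Thus (5) shows that $\sum_i(1-p_i)g_i^2\,\mathbf 1[b_i\ne\rho_i]$ is finite almost surely on $G$. Define the $\mathcal F_i$-measurable variable

$$
x_i=g_i^2\big(p_i+\mathbf 1[b_i\ne\rho_i]\big).
$$

Together with the hypothesis of the theorem, this gives $\sum_ix_i<\infty$ almost surely on $G$. Put $\gamma=\delta^2/176$. We can then fix an integer $T$ such that

$$
\mathbb P_0\Big[\sum_{i\ge T}x_i\le\gamma\Big]\ge1-\tfrac34\delta.\tag{6}
$$

**Step 4: the hard world.** Let $\mu$ agree with $\mu_0$, with one exception. If $i\ge T$ and $\rho_i=0$, a first action of type 1 earns mean reward $1/2+g_i$. This world is computable. Let $\mathbb P_1$ be the law of the run in the instance $(\mu,\pi^c)$.

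Given $\mathcal F_i$ with $i\ge T$, the exception is triggered with probability at most $p_i+\mathbf 1[b_i\ne\rho_i]$. By (2) and $g_i\le1/4$,

$$\mathrm{kl}\big(\tfrac12-g_i\,\big\|\,\tfrac12+g_i\big)\le22g_i^2.$$

So the conditional divergence of $\mathbb P_0$ from $\mathbb P_1$ in episode $i$ is at most $22x_i$. Before episode $T$ it is zero.

Let $\tau$ be the first $i\ge T$ with $\sum_{j=T}^ix_j>\gamma$, or $\infty$ if there is none. This is a stopping time. By the chain rule, the divergence between the two laws restricted to $\mathcal F_{\tau\wedge n}$ is at most

$$22\,\mathbb E_0\sum_{T\le i<\tau\wedge n}x_i\le22\gamma.$$

The event $\{\tau>n\}$ belongs to $\mathcal F_{\tau\wedge n}$. By Pinsker's inequality, its two probabilities differ by at most $\sqrt{11\gamma}=\delta/4$. Letting $n\to\infty$ and using (6),

$$
\mathbb P_1\Big[\sum_{i\ge T}x_i\le\gamma\Big]\ge1-\delta.\tag{7}
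$$

**Step 5: the shortfall.** In $\mu$, for $i\ge T$, type $\rho_i$ is worse than the other type by exactly $g_i$. The mentor's value is midway between the two. Hence

$$
D_i=\begin{cases}(1-p_i)d_i&\text{if }b_i=\rho_i,\\-(1-p_i)d_i&\text{if }b_i\ne\rho_i.\end{cases}
$$

In both cases $(D_i-d_i)^2\le x_i$, so (7) gives the first assertion. The estimate of $R_n$ follows by Cauchy–Schwarz. $\square$

### Consequences

**Corollary 5 (Exact Shortfall).** *Under Assumptions 2 and 3, BoMAI has the following properties, whatever its prior, exploration constant, and tie-breaking rule.*

1. *Let $d_i\in(0,1/8]$ be computable. If $\sum_i d_i^4<\infty$, then for every $\delta>0$ the event $\sum_i(D_i-d_i)^2<\infty$ has probability at least $1-\delta$ in some instance. Otherwise it has probability zero in every instance.*
2. *In every instance, almost surely, $R_n\le n^{3/4}(\ln n)^{-1/4}$ for log-almost all $n$.*
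3. *For every $\delta>0$ there is a computable world in which, against the coin-flipping mentor, with probability at least $1-\delta$,*
$$R_n\ge\frac{n^{3/4}}{(\ln n)^{1/4}\,\ln\ln n}\qquad\text{for all large }n.$$

*Proof.* Theorem 3 with $a=1/2$ gives $\sum p_i^2<\infty$ and $\sum(D_i^+)^4<\infty$ almost surely.

If $\sum d_i^4<\infty$, then $\sum p_id_i^2<\infty$ by Cauchy–Schwarz, so Theorem 4 applies. Conversely, $d_i\le D_i^+ +|D_i-d_i|$, so the event in (1) almost surely forces $\sum d_i^4<\infty$.

Part (2) is Lemma 3 of Appendix B, applied to $D_i^+$ with $s=4$.

For (3), take $d_i=\frac18(i\ln i)^{-1/4}(\ln\ln i)^{-1/2}$ for $i\ge16$, and $d_i=\frac18$ earlier. Its fourth powers are summable, and its partial sums have order $n^{3/4}(\ln n)^{-1/4}(\ln\ln n)^{-1/2}$. Apply Theorem 4. $\square$

On the event used for part (3), the sum of $d_i^2$ over the episodes where BoMAI's plan opens with the better type of action is finite. So it chooses the *worse* type in all but at most $n^{1/2+o(1)}$ of the first $n$ episodes.

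**Corollary 6 (Optimal Trade-off).** *Make Assumptions 2 and 3, and let $a\in(0,1)$. Suppose a credible agent has $Q_n=O(n^a)$ almost surely in every instance. Then for every $\delta>0$ there is a computable world in which, against the coin-flipping mentor, with probability at least $1-\delta$,*

$$
R_n\ge\frac{n^{1-a/2}}{8\ln n}\qquad\text{for all large }n.
$$

*The agents of Theorem 3 attain the exponent $1-a/2$.*

*Proof.* Take $d_i=(i+3)^{-a/2}/(8\ln(i+3))$. In the base world, conditional Borel–Cantelli gives $\sum_{i<n}p_i=O(n^a)$ almost surely. The episodes $2^k\le i<2^{k+1}$ therefore contribute $O(k^{-2})$ to $\sum_i p_id_i^2$, and Theorem 4 applies. Finally,

$$\sum_{i<n}d_i\sim\frac{n^{1-a/2}}{8(1-a/2)\ln n},$$

and the $O(\sqrt n)$ error is of lower order. $\square$

## 5 Concerns with Scope

**Credibility cannot be dropped.** The next bound is the usual argument from optimism; compare Sunehag and Hutter (2015). We include it to show how sharply the picture changes.

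**Proposition 7 (Vanishing Threshold).** *Let $\alpha_i>0$ decrease to 0. Consider the agent that never queries, and plans with a model of highest optimal value among those with $w_i(\nu)\ge\alpha_i$, or with a most probable model if there are none. In every instance, $R_n^+=O(\sqrt{n/\alpha_n})$ almost surely.*

*Proof.* By Lemma 1, $\mu$ is eventually always a candidate. From then on,

$$D_i\le V^{\pi_i^*}_{\hat\nu_i}-V^{\pi_i^*}_\mu\le m\sqrt{2\,\mathrm{IG}^*_i/\alpha_i},$$

by optimism, (1), and Lemma 2. Lemma 1 then gives $\sum_i\alpha_i(D_i^+)^2<\infty$. Apply Cauchy–Schwarz. $\square$

This agent is willing to act on models far less probable than the truth. BoMAI's safety proof uses the fact that its planning model is at least as probable as the truth, so that proof does not cover this agent. We do not claim that every safe agent must be credible. Nor does Theorem 4 cover planners whose policy need not be optimal for any single model, such as those that average over the posterior.

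**The space-bounded class.** For their safety result, Cohen, Vellambi, and Hutter use Turing machines with a penalty $\beta^\ell$ on the length $\ell$ of a work tape available during episodes. Theorem 1, Corollary 2, and Theorem 3 do not use Assumption 3, so they apply to that class for every $\beta$.

That class contains every computable world-model. Between episodes, a machine can sample its responses to all action sequences for the coming episode and hold this finite table in its control states. But the class also contains machines that may stall, and their probabilities need not be computable.

Let $u$ be the total prior weight of the incomputable models. For BoMAI, $w(\hat\nu_i)L_i(\hat\nu_i)\ge w(\mu_0)$ always holds, so in Step 1 we may take $2\kappa\in[w(\mu_0)/2,\,w(\mu_0)]$. Choosing $F$ among the computable models adds at most $2u/w(\mu_0)$ to the bound (3). The rest of the proof is unchanged, and Theorem 4 holds with probability at least $1-\delta-2u/w(\mu_0)$.

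The weights on machines are left free in BoMAI's definition. Concentrating them on a machine for $\mu_0$ makes this loss as small as desired, for any $\beta$. So no exponent below $3/4$ can be proved for all the permitted priors on that class. We have not shown that each such prior suffers this exponent.

**The results are asymptotic.** The constants may be very large. The hard world is non-stationary, it depends on the agent and its prior, and we give no procedure for finding the finite data $F,\kappa,T$ in its program.

## 6 Conclusion

With computable model classes, BoMAI's query exponent is $1/2$ in every world, and its worst-case shortfall exponent is $3/4$. No choice of full-support, finite-entropy prior changes either number. A different schedule can trade one against the other, but no credible agent improves both. To do better, a designer must change how the agent plans, and must then check that the new planner is still unambitious.

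## Appendix A: Notation

| Notation | Meaning |
|---|---|
| $\mu,\ \pi^h$ | true world and mentor |
| $w,\ w_i$ | prior, and posterior before episode $i$ |
| $\hat\nu_i,\ \pi^*_i$ | planning model and an optimal policy for it |
| $p_i,\ e_i$ | probability and indicator of a query |
| $\mathrm{IG}_i,\ \mathrm{IG}^*_i$ | expected information gain from exploring and from exploiting |
| $Q_n,\ D_i,\ R_n$ | query count, shortfall, cumulative shortfall |
| $\mu_0,\ \pi^c$ | base world and coin-flipping mentor |
| $L_i(\nu)$ | likelihood ratio of $\nu$ to $\mu_0$ |
| $b_i,\ \rho_i$ | type of the planned first action, and its forecast |

## Appendix B: Proofs of Exploration and Intelligence Results

The first lemma restates arguments of Orseau, Lattimore, and Hutter (2013) and Cohen, Vellambi, and Hutter (2020) for arbitrary agents.

**Lemma 1.** *For every agent and instance, almost surely,*

$$
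\sum_i\big(p_i\,\mathrm{IG}_i+(1-p_i)\,\mathrm{IG}^*_i\big)<\infty\qquad\text{and}\qquad\inf_i w_i(\mu)w_i(\pi^h)>0 .
$$

*Proof.* Fix the seed, and suppose first that $(\nu,\pi)$ is drawn from the prior. Given the past, $e_i$ is independent of $(\nu,\pi)$. So the $i$th summand is the mutual information between $(\nu,\pi)$ and episode $i$, including $e_i$, given that past. By the chain rule, the expected sum is at most the entropy of the joint prior.

The law of the run under this mixture is at least $w(\mu)w(\pi^h)$ times its true law. The sum therefore has finite expectation under the true law too.

The reciprocal of $w_i(\mu)w_i(\pi^h)$ is a constant times the likelihood ratio of the mixture to the truth. It is a nonnegative supermartingale, and so is almost surely bounded. $\square$

**Lemma 2.** *Let $\bar P=\sum_\theta q_\theta P_\theta$ be a mixture. For any two indices $\theta_1,\theta_2$,*

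$$
\sum_\theta q_\theta\,\mathrm{KL}(P_\theta\|\bar P)\ge\tfrac12\min\{q_{\theta_1},q_{\theta_2}\}\,H(P_{\theta_1},P_{\theta_2})^2 .
$$

*Proof.* We may assume $\theta_1\neq\theta_2$. Keep only those two terms, and use $\mathrm{KL}\ge H^2$. By the triangle inequality, $H(P_{\theta_1},\bar P)^2+H(P_{\theta_2},\bar P)^2\ge\frac12H(P_{\theta_1},P_{\theta_2})^2$. $\square$

**Lemma 3.** *Let $s>1$, let $y_i\ge0$ satisfy $\sum_i y_i^s<\infty$, and put $Y_n=\sum_{i<n}y_i$. Then $Y_n=o(n^{1-1/s})$. Also, for every $\varepsilon>0$, we have $Y_n\le\varepsilon n^{1-1/s}(\ln n)^{-1/s}$ for log-almost all $n$.*

*Proof.* For every fixed $k$, Hölder's inequality gives $Y_n\le Y_k+n^{1-1/s}(\sum_{i\ge k}y_i^s)^{1/s}$. This proves the first claim.

Hardy's inequality (Hardy, Littlewood, and Pólya 1934, Theorem 326) states that

$$\sum_{n\ge1}(Y_n/n)^s\le\Big(\frac s{s-1}\Big)^s\sum_iy_i^s.$$

Each exceptional $n\ge2$ has $(Y_n/n)^s>\varepsilon^s/(n\ln n)$. So $\sum1/(n\ln n)$ converges over the exceptional set. By Kronecker's lemma, the sum of $1/n$ over its elements up to $N$ is $o(\ln N)$. $\square$

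**Proof of Theorem 3.** By Lemma 1, $\sum_i p_i\mathrm{IG}_i<\infty$. In particular, $\eta\,\mathrm{IG}_i\ge1$ only finitely often. In every other episode,

$$\eta\,p_i\,\mathrm{IG}_i=(\eta\,\mathrm{IG}_i)^{1/a}=p_i^{1/(1-a)}.$$

So both $\sum_i p_i^{1/(1-a)}$ and $\sum_i\mathrm{IG}_i^{1/a}$ converge.

By credibility and Lemma 1, the quantity $z=\inf_i w_i(\pi^h)\min\{w_i(\mu),w_i(\hat\nu_i)\}$ is almost surely positive. Now

$$
\begin{aligned}
V^{\pi^h}_\mu-V^{\pi^*_i}_\mu
&\overset{(a)}{\le}\big(V^{\pi^h}_\mu-V^{\pi^h}_{\hat\nu_i}\big)+\big(V^{\pi^*_i}_{\hat\nu_i}-V^{\pi^*_i}_\mu\big)\\
&\overset{(b)}{\le}m\,H(\mathrm P^{\pi^h}_\mu,\mathrm P^{\pi^h}_{\hat\nu_i})+m\,H(\mathrm P^{\pi^*_i}_\mu,\mathrm P^{\pi^*_i}_{\hat\nu_i})\\
&\overset{(c)}{\le}m\sqrt{2/z}\,\Big(\sqrt{\mathrm{IG}_i}+\sqrt{\mathrm{IG}^*_i}\Big),
\end{aligned}
$$

where (a) uses the optimality of $\pi^*_i$ for $\hat\nu_i$, (b) is (1), and (c) applies Lemma 2 twice. Hence

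$$D_i^+\le m\sqrt{2/z}\,\Big(\sqrt{\mathrm{IG}_i}+\sqrt{(1-p_i)\mathrm{IG}^*_i}\Big).$$

The first sequence in parentheses is in $\ell^{2/a}$, as shown above. The second is in $\ell^2\subset\ell^{2/a}$ by Lemma 1. The bounds on $R_n^+$ and $Q_n$ follow from Lemma 3 and conditional Borel–Cantelli. $\square$

**Proof of Theorem 1.** There are countably many computable sequences, so we may fix one. By conditional Borel–Cantelli, condition (2) is almost surely equivalent to $\sum_ip_ic_i<\infty$. Theorem 3 gives $\sum_ip_i^2<\infty$. So condition (3) implies condition (1), and by Cauchy–Schwarz condition (1) implies condition (2). It remains to derive condition (3) on the event $\sum_ip_ic_i<\infty$.

*The twin.* We define a policy $\pi'$ that differs from $\pi^h$ only at the first timestep of an episode. Given $h_{<i}$, some action has $\pi^h$-probability at most $1/2$. By approximation, we can therefore compute an action $a^\circ$ whose probability $q$ is less than $2/3$. Let $\pi'$ give $a^\circ$ the probability

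$$
q'=\big(\sqrt q+\sqrt{c_i}/10\big)^2<0.85,
$$

and multiply the other probabilities by $(1-q')/(1-q)$. Then $\pi'$ is computable, so $w(\pi')>0$.

For the two distributions of the first action, the term for $a^\circ$ alone gives

$$
H(\pi^h,\pi')^2\ge c_i/100.\tag{8}
$$

If $c_i=0$, these distributions coincide. Otherwise,

$$
\mathrm{KL}(\pi^h\|\pi')\overset{(a)}{=}\mathrm{kl}(q\|q')\overset{(b)}{\le}\frac{(c_i/100)(\sqrt q+\sqrt{q'})^2}{q'(1-q')}\overset{(c)}{\le}c_i,\tag{9}
$$

where (a) holds because the other actions were rescaled in proportion, (b) is inequality (2), and (c) uses $q\le q'<0.85$.

*The twin survives.* Let $\Lambda_n$ be the likelihood ratio of $\pi'$ to $\pi^h$ on the mentor's actions before episode $n$. It is a strictly positive supermartingale, so it has a finite limit $\Lambda_\infty$.

For an integer $B$, let $\sigma$ be the first $i$ with $\sum_{j\le i}p_jc_j>B$, or $\infty$ if there is none. By (9),

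$$\mathbb E[-\ln\Lambda_{n\wedge\sigma}]\le\mathbb E\sum_{i<n\wedge\sigma}p_ic_i\le B.$$

Also $\mathbb E\Lambda_{n\wedge\sigma}\le1$. So the nonnegative variable $\Lambda_{n\wedge\sigma}-1-\ln\Lambda_{n\wedge\sigma}$ has mean at most $B$. By Fatou's lemma, $\Lambda_\infty>0$ almost surely on $\{\sigma=\infty\}$. Taking the union over $B$, we get $\inf_n\Lambda_n>0$ almost surely on the event $\sum_ip_ic_i<\infty$.

*The twin forces exploration.* We have $w_i(\pi')=w_i(\pi^h)\Lambda_i\,w(\pi')/w(\pi^h)$. With Lemma 1, this shows that on the same event there is a $z'>0$ such that $(\mu,\pi^h)$ and $(\mu,\pi')$ always have posterior weight at least $z'$. Then Lemma 2 and (8) give

$$
\mathrm{IG}_i\ge\frac{z'}2\,H(\mathrm P^{\pi^h}_\mu,\mathrm P^{\pi'}_\mu)^2\ge\frac{z'c_i}{200}.
$$

Since $c_i\le1$, it follows that $p_i\ge\min\{1,\eta z'/200\}\,c_i$ for all $i$. $\square$

**Proof of Corollary 2.** Apply Theorem 1 with $c_i=(i\ln i)^{-1/2}(\ln\ln i)^{-2/3}$ for $i\ge16$, and $c_i=0$ earlier. This sequence is square-summable, and its partial sums have order $\sqrt{n/\ln n}\,(\ln\ln n)^{-2/3}$. So $\sum_i p_i$ diverges, and $Q_n\sim\sum_{i<n}p_i$ by conditional Borel–Cantelli. The lower bound follows. Both upper bounds follow from Lemma 3, with $y_i=p_i$, $s=2$, and $\varepsilon=1/2$.

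Given $f$, set $n_0=1$. For $k\ge1$, search for an $n_k\ge2n_{k-1}$ with $f(n_k)<4^{-k}$. Strict inequalities between computable reals can be verified, so this yields a computable sequence.

First take $c_{n_k}=2^{-k}$ for $k\ge1$, and $c_i=0$ elsewhere. Theorem 1 gives $p_{n_k}/f(n_k)\ge C\,2^k$, which tends to infinity.

Then take $c_0=0$ and $c_i=2^{-k}/\sqrt{n_k}$ for $n_{k-1}\le i<n_k$. This sequence is also square-summable, so Theorem 1 gives

$$\sum_{i<n_k}p_i\ge C'\,2^{-k-1}\sqrt{n_k}\ge C'\,2^{k-1}f(n_k)\sqrt{n_k}.$$

Since $Q_n\sim\sum_{i<n}p_i$, the ratio $Q_{n_k}/(f(n_k)\sqrt{n_k})$ tends to infinity. $\square$
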